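\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage,natbib,float}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\sd}{\geq^{sd}}

\title{The probabilistic rank rule and its characterization\\ without rank axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Harless and Jiao characterize the probabilistic rank (PR) rule, the fractional version of the Boston mechanism, by two axioms that prescribe how to compare the ranks that different agents give to an object. We show that this comparison can be derived instead of assumed. Preferences are strict, the set of object types is fixed, and the population and the integer quotas vary. The PR rule is then the only rule satisfying sd-efficiency, equal treatment of equals, neutrality, consistency, and \emph{strong resource monotonicity}. The last axiom says that when quotas grow, an agent's probability of an object can fall only if she is then sure to receive nothing worse. With at least three object types the five axioms are independent, and ordinary resource monotonicity does not suffice. More generally, if potential agents form finitely many infinite classes and equal treatment is required only within classes, the axioms characterize the rules in which each class moves down its preference lists on its own schedule.
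\newline\newline
\textbf{\emph{Keywords}}: Random assignment; Probabilistic rank rule; Consistency; Resource monotonicity; Characterization
\newline\newline
\textbf{\emph{JEL classification}}: C78; D47; D63; D71
\end{abstract}

\section{Introduction}

The Boston mechanism of school choice, also called immediate acceptance, processes applications one rank at a time and never revokes an acceptance \citep{AS}. When objects carry no priorities and lotteries are allowed, it has a fractional counterpart, the \textbf{probabilistic rank (PR) rule}:

\emph{Step $1$}. All agents eat probability shares of their first choices at unit speed. An agent stops when the object runs out or when she has one unit.

\emph{Step $k\geq2$}. The agents who still have less than one unit in total eat their $k^{th}$ choices in the same way. An agent whose $k^{th}$ choice is already gone waits for the next step.

\citet[Theorem 1]{CHJ} prove that this is the only rule satisfying \emph{sd-rank-fairness} and \emph{equal-rank envy-freeness}. The first axiom forbids waste and gives precedence at each object to the agents who rank it higher. The second equalizes the shares of agents who rank it equally, as far as they want them. Both take it for granted that positions in different agents' lists measure the strength of their claims. They therefore offer no argument for the rule to someone who doubts this premise.

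This paper removes the premise. We weaken sd-rank-fairness to \emph{sd-efficiency}, and equal-rank envy-freeness to \emph{equal treatment of equals}. We let the population and the quotas vary, and add three requirements that relate different problems. \emph{Neutrality} says that the names of objects do not matter. \emph{Consistency} says that no member of a group loses when the group's receipts, rounded up to whole copies, are reallocated within it. \emph{Strong resource monotonicity} says that larger quotas reduce an agent's probability of an object only if she no longer risks anything worse. For deterministic rules this is ordinary resource monotonicity.

None of the five axioms compares ranks across agents. Theorem \ref{thm:pr} shows that they nevertheless single out the PR rule, so that both axioms of \citet{CHJ} become conclusions. With three or more object types, none of the five can be dropped. Moreover, the probabilistic serial rule satisfies all five once the word ``strong'' is deleted.

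We obtain this from a more general result. Suppose that the potential agents are divided into finitely many infinite classes, such as seniority levels, which may be treated differently. Theorem \ref{thm:gen} identifies all rules that satisfy the axioms with equal treatment imposed only within classes. In each of them, agents move down their lists without skipping exhausted objects, following a schedule that depends only on their class.

\subsection{Literature review}

The PR rule appears in \citet{B15}, and its characterization by \citet{CHJ,CHJ2} is the result closest to ours. The precedence part of sd-rank-fairness is also studied by \citet{Har} and \citet{RF}. \citet{Guo} characterize the assignments produced, with arbitrary speeds, by a variant in which agents skip exhausted objects. Their axiom compares ranks among the remaining objects. \citet{Han} studies fair random allocation under exogenous weak priorities.

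In the deterministic model, \citet{KU} characterize the Boston mechanisms by favoring higher ranks, consistency, resource monotonicity, and an invariance property. Further characterizations are due to \citet{Af}, \citet{Ch}, and \citet{DK}. Each of these includes an axiom about ranks. As far as we know, neither the PR rule nor the Boston mechanism has been characterized without one. Efficiency, consistency, and neutrality lead to serial dictatorships in deterministic house allocation \citep{Er}. For the probabilistic serial (PS) rule of \citet{BM}, see the characterizations of \citet{BH}, \citet{HH}, and \citet{Heo}, the last of which uses consistency.

Several of our tools are borrowed. The order on lotteries behind strong resource monotonicity is the revealed preference order of \citet{Bl} and \citet{AG}. Describing assignments by cutoffs follows \citet{AL}, and time-varying speeds come from \citet{BM}. Reading priorities off problems with a single contested object is a standard device, used for instance by \citet{KU}. The replication argument and the monotone rationing paths in our proof come from the theory of consistent rationing \citep{Y,M}.

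\section{The model}

Fix a set $A$ of $m\geq2$ \textbf{object types} and a countably infinite set of potential agents. A \textbf{problem} is a triple $(N,P,q)$. Here $N$ is a finite nonempty set of agents, $P=(P_i)_{i\in N}$ is a profile of strict preferences over $A$, and $q$ is a vector of positive integer \textbf{quotas} with $\sum_a q_a\geq|N|$. If the quotas are only required to be nonnegative reals with $\sum_aq_a\geq |N|$, we speak of a \textbf{real problem}. Real problems serve only as a tool in the proofs. We write $R_i$ for the weak version of $P_i$, and $P_i(a)=k$ if $a$ is the $k^{th}$ choice of $i$. The unit vector of object $a$ is $e_a$.

A \textbf{(random) assignment} is a matrix $\pi=(\pi_{ia})$ whose rows $\pi_i$ are lotteries over $A$ and satisfy $\sum_{i\in N}\pi_i\leq q$. Object $a$ is \textbf{exhausted} if $\sum_i\pi_{ia}=q_a$. Agent $i$ \textbf{holds} $a$ if $\pi_{ia}>0$. She \textbf{desires} $a$ if she holds an object worse than $a$, that is, if $\sum_{bR_ia}\pi_{ib}<1$. A \textbf{rule} $\varphi$ selects an assignment for every problem, and $\varphi^{pr}$ denotes the PR rule.

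We write $\pi'_i\sd_i\pi_i$ if $\sum_{bR_ia}\pi'_{ib}\geq\sum_{bR_ia}\pi_{ib}$ for all $a$, and say that $\pi'$ \textbf{weakly dominates} $\pi$ if this holds for every agent. An assignment is \textbf{sd-efficient} if no other assignment weakly dominates it, and a rule is sd-efficient if all its assignments are. A rule satisfies \textbf{equal treatment of equals} if agents with identical preferences receive identical lotteries. It is \textbf{neutral} if permuting the objects in $P$ and $q$ permutes the columns of the selected assignment in the same way.

The axioms of \citet{CHJ} can be written as follows. \textbf{Sd-rank-fairness} requires that every desired object be exhausted, and that $P_j(a)\leq P_i(a)$ whenever $i$ desires $a$ and $j$ holds $a$. \textbf{Equal-rank envy-freeness} requires that $\pi_{ja}\leq\pi_{ia}$ whenever $i$ desires $a$ and $P_i(a)=P_j(a)$.

Given $\pi$, write $a\rhd b$ if some agent holds $b$ and prefers $a$ to $b$. The first lemma is the efficiency test of \citet[Lemma 3]{BM}. We include a proof because we need it for real quotas.

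\begin{Lemma}\label{lem:eff}
In a real problem, $\pi$ is sd-efficient if and only if every desired object is exhausted and $\rhd$ is acyclic.
\end{Lemma}

\begin{proof}
If a desired object is not exhausted, or if $\rhd$ has a cycle, then moving small probabilities to that object, or around the cycle, gives another assignment that weakly dominates $\pi$.

Conversely, let both conditions hold, and let $\pi'\neq\pi$ weakly dominate $\pi$. For each agent whose lottery changes, take the best object whose probability changes. She has more of it at $\pi'$, and she desires it at $\pi$. Let $B\neq\emptyset$ be the set of these objects. Each $a\in B$ is exhausted at $\pi$, so $\pi'_{ja}<\pi_{ja}$ for some $j$. The object $b\in B$ taken for $j$ satisfies $bP_ja$, and hence $b\rhd a$. Iterating gives a cycle in $B$.
\end{proof}

Three consequences will be used. Let $\pi$ be sd-efficient.
\begin{itemize}
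\item[(E1)] If $S\subseteq N$ and $q'\geq\sum_{i\in S}\pi_i$, with equality at every object desired by a member of $S$, then $\pi_S$ is sd-efficient in $(S,P_S,q')$.
\item[(E2)] Some object $z$ is desired by nobody. Every agent who holds or desires an object $a\neq z$ prefers $a$ to $z$.
\item[(E3)] For fixed $N$ and $P$, sd-efficiency is preserved when assignments and quotas converge.
\end{itemize}
For (E2), choose $z$ such that $z\rhd b$ holds for no $b$. For (E3), note that an object held by an agent in the limit is eventually held by her along the sequence.

\begin{Lemma}\label{lem:swap}
Let $x\neq y$ be sd-efficient assignments for the same real problem. Then there are an object $a$ and agents $i,j$ such that
\begin{equation}\label{eq:conflict}
i\text{ desires }a\text{ at }x,\quad y_{ia}>x_{ia},\qquad j\text{ desires }a\text{ at }y,\quad x_{ja}>y_{ja}.
\end{equation}
\end{Lemma}

\begin{proof}
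Let $B$ be the set of objects $a$ for which some agent $i$ satisfies the first two conditions. Suppose $B$ is empty, and fix $i$ and $a$. If $i$ desires $a$ at $x$, she also desires every better object, so $\sum_{bR_ia}x_{ib}\geq\sum_{bR_ia}y_{ib}$. If she does not, the left side is one. Thus $x$ weakly dominates $y$, which is impossible. So $B\neq\emptyset$.

Now suppose that \eqref{eq:conflict} never holds, and let $a\in B$. Since $a$ is exhausted at $x$, some $j$ has $x_{ja}>y_{ja}$. She does not desire $a$ at $y$, so
\[
\sum_{bP_ja}y_{jb}=1-y_{ja}>1-x_{ja}\geq\sum_{bP_ja}x_{jb}.
\]
Hence $y_{jb}>x_{jb}$ for some $b$ with $bP_ja$. As $j$ holds $a$ at $x$, we have $b\in B$ and $b\rhd a$ at $x$. Iterating gives a cycle, contrary to Lemma \ref{lem:eff}.
\end{proof}

\section{The probabilistic rank rule and scheduled rank rules}

Fix a partition of the potential agents into finitely many infinite \textbf{classes}, and let $c(i)$ be the class of $i$. A rule satisfies \textbf{equal treatment within classes} if agents with the same class and the same preference receive the same lottery. With a single class this is equal treatment of equals.

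A \textbf{schedule} $g$ consists of a horizon $T>0$ and, for each class $c$, a continuous nondecreasing function $g_c:[0,T]\to[0,m]$ with $g_c(0)=0$ and $g_c(T)=m$. While $g_{c(i)}$ moves from $k-1$ to $k$, agent $i$ eats her $k^{th}$ choice. The amount she eats equals the increase in $g_{c(i)}$, as long as the object is available and she has less than one unit in total.

To make this precise, put
\[
h_{c,k}(t)=\min\{1,\max\{0,g_c(t)-k+1\}\},\qquad h_{ia}=h_{c(i),P_i(a)}.
\]
For a vector $\tau\in[0,T]^A$ of closing times, the demand of $i$ for $a$ is
\[
d_{ia}(\tau)=\min\Big\{h_{ia}(\tau_a),\ \max\Big\{0,\ 1-\sum_{bP_ia}h_{ib}(\tau_b)\Big\}\Big\}.
\]
It is continuous, nondecreasing in $\tau_a$, and nonincreasing in the other coordinates. It satisfies
\begin{equation}\label{eq:cum}
\sum_{bR_ia}d_{ib}(\tau)=\min\Big\{1,\sum_{bR_ia}h_{ib}(\tau_b)\Big\}.
\end{equation}
When $d_i(\tau)$ is a lottery, it follows that
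\begin{equation}\label{eq:cap}
d_{ia}(\tau)\leq h_{ia}(\tau_a),\quad\text{and}\quad d_{ia}(\tau)=h_{ia}(\tau_a)<1\ \text{ if $i$ desires $a$}.
\end{equation}

Call $\tau$ \textbf{feasible} if $\sum_id_i(\tau)\leq q$. Call it \textbf{clearing} if, in addition, $\sum_id_{ia}(\tau)=q_a$ whenever $\tau_a<T$. The feasible set is compact and contains $0$. By the monotonicity of demand, it is closed under coordinatewise maxima. It therefore has a greatest element $\tau^*$. The \textbf{scheduled rank rule} $\varphi^g$ selects $d(\tau^*)$.

\begin{Proposition}\label{prop:def}
The vector $\tau^*$ is clearing. For every clearing $\tau$, the matrix $d(\tau)$ is an sd-efficient assignment and equals $d(\tau^*)$. If there is a single class, then $\varphi^g=\varphi^{pr}$ for every schedule $g$.
\end{Proposition}

\begin{proof}
If $\tau^*_a<T$ and $a$ were not exhausted, a small increase in $\tau^*_a$ would remain feasible. So $\tau^*$ is clearing.

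Let $\tau$ be clearing. If the row of some agent $i$ summed to less than one, then \eqref{eq:cum} would give $h_{ia}(\tau_a)<1$, and hence $\tau_a<T$, for every $a$. All objects would be exhausted and $\sum_aq_a<|N|$, which is false. So $d(\tau)$ is an assignment.

By \eqref{eq:cap}, a desired object $a$ has $\tau_a<T$ and is exhausted. If $i$ holds $b$ and prefers $a$, then \eqref{eq:cap} also gives
\[
g_{c(i)}(\tau_a)<P_i(a)\leq P_i(b)-1<g_{c(i)}(\tau_b).
\]
Thus $a\rhd b$ implies $\tau_a<\tau_b$, and $d(\tau)$ is sd-efficient by Lemma \ref{lem:eff}. Since $\tau^*\geq\tau$, \eqref{eq:cum} shows that $d(\tau^*)$ weakly dominates $d(\tau)$. Hence they are equal.

Suppose there is one class. If $\tau$ is clearing for $g$, then $(g(\tau_a))_{a\in A}$ is clearing for the schedule $t\mapsto t$ on $[0,m]$, with the same demands. So it suffices to consider this schedule. Run Step $k$ of the PR algorithm during $[k-1,k]$, and let $\tau_a$ be the time at which $a$ runs out, with $\tau_a=m$ if it never does. Then $\tau$ is clearing and the outcome is $d(\tau)$.
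\end{proof}

\begin{example}\label{ex:sched}
Take two classes, seniors and juniors. If seniors complete their whole schedule before juniors begin, seniors have absolute priority and the PR rule is applied within each class. If the two classes advance alternately by one unit, seniors first, we obtain fractional immediate acceptance with a coarse priority common to all objects. If both classes finish each rank at the same time but seniors initially eat faster, seniority acts as a weight.
\end{example}

\section{Two axioms on changes in the problem}

Consistency usually asks that a group's lotteries be confirmed when the group reallocates what it received. Here the group's receipts may be fractional, whereas quotas are positive integers. We therefore round up, and ask only that nobody lose.

\begin{Definition}
A rule $\varphi$ is \textbf{consistent} if the following holds for every problem $(N,P,q)$ and every nonempty $S\subseteq N$. Let $\pi=\varphi(N,P,q)$, and let $q^S$ be the smallest vector of positive integers with $q^S\geq\sum_{i\in S}\pi_i$. Then $\varphi_i(S,P_S,q^S)\sd_i\pi_i$ for every $i\in S$.
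\end{Definition}

If the rule is sd-efficient and no rounding is needed, (E1) turns this into the usual equality $\varphi(S,P_S,q^S)=\pi_S$.

A rule is \textbf{resource monotonic} if $q'\geq q$ implies $\varphi_i(N,P,q')\sd_i\varphi_i(N,P,q)$ for all $i$. This allows an agent to be charged for a gain in one object by a loss in another that she still wants. The next axiom excludes such charges. For lotteries, write
\[
\pi'_i\succeq_i\pi_i\quad\text{if}\quad\pi'_{ia}\geq\pi_{ia}\ \text{ for every $a$ that $i$ desires at $\pi'_i$}.
\]
Equivalently, if $i$ could build any lottery containing at most $\max\{\pi_{ia},\pi'_{ia}\}$ of each object $a$, her best choice would be $\pi'_i$.

\begin{Definition}
A rule $\varphi$ is \textbf{strongly resource monotonic} if $\varphi_i(N,P,q')\succeq_i\varphi_i(N,P,q)$ for all problems $(N,P,q)$ and $(N,P,q')$ with $q'\geq q$, and all $i\in N$.
\end{Definition}

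The relation $\succeq_i$ implies $\sd_i$, as in the first paragraph of the proof of Lemma \ref{lem:swap}. The two relations agree on degenerate lotteries. Also, $\succeq_i$ is closed under limits, since it says that for each $a$ either $\pi'_{ia}\geq\pi_{ia}$ or $\sum_{bR_ia}\pi'_{ib}=1$.

\begin{example}\label{ex:ps}
Agents $1,2,3$ rank the objects $a,b,c$ in this order, and agent $4$ ranks them $b,a,c$. Let the quotas of $(a,b,c)$ grow from $(1,1,2)$ to $(2,1,2)$. Under the PS rule, agent $1$'s lottery changes from $(\frac13,\frac16,\frac12)$ to $(\frac23,\frac1{12},\frac14)$. She loses probability of $b$ although she still risks $c$, so the PS rule is not strongly resource monotonic. Under the PR rule her lottery changes from $(\frac13,0,\frac23)$ to $(\frac23,0,\frac13)$.
\end{example}

\begin{Proposition}\label{prop:ax}
Every scheduled rank rule satisfies sd-efficiency, equal treatment within classes, neutrality, consistency, and strong resource monotonicity.
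\end{Proposition}

\begin{proof}
Sd-efficiency is in Proposition \ref{prop:def}. Equal treatment within classes and neutrality follow from the construction. Let $\pi=d(\tau^*)$ be selected for $(N,P,q)$, let $S\subseteq N$, and let $q'\geq\sum_{i\in S}\pi_i$. Then $\tau^*$ is feasible for $(S,P_S,q')$, so the greatest feasible vector $\tau'$ of that problem satisfies $\tau'\geq\tau^*$. If $i\in S$ desires $a$ at $d(\tau')$, then \eqref{eq:cap} gives
\[
d_{ia}(\tau')=h_{ia}(\tau'_a)\geq h_{ia}(\tau^*_a)\geq\pi_{ia}.
\]
Thus $\varphi^g_i(S,P_S,q')\succeq_i\pi_i$. Taking $q'=q^S$ gives consistency. Taking $S=N$ and $q'\geq q$ gives strong resource monotonicity.
\end{proof}

\section{Characterizing the PR rule}

In both theorems, rules are defined on all problems of Section 2: the objects are fixed, while the population, the strict preferences, and the positive integer quotas vary.

\begin{Theorem}\label{thm:pr}
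A rule $\varphi$ satisfies sd-efficiency, equal treatment of equals, neutrality, consistency, and strong resource monotonicity if and only if $\varphi=\varphi^{pr}$.
\end{Theorem}

\begin{Theorem}\label{thm:gen}
Let the potential agents be partitioned into finitely many infinite classes. A rule $\varphi$ satisfies sd-efficiency, equal treatment within classes, neutrality, consistency, and strong resource monotonicity if and only if $\varphi=\varphi^g$ for some schedule $g$.
\end{Theorem}

By Proposition \ref{prop:def}, Theorem \ref{thm:pr} is the case of Theorem \ref{thm:gen} with a single class.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The ``if'' part is Proposition \ref{prop:ax}. Let $\varphi$ satisfy the five axioms. The \emph{type} of an agent is her class together with her preference. We omit preferences from the notation when they are clear. Consistency and resource monotonicity give the following property.
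\begin{itemize}
\item[(M)] If $S\subseteq N$ and the quota vector $q'$ satisfies $q'\geq\sum_{i\in S}\varphi_i(N,q)$, then $\varphi(S,q')$ weakly dominates $\varphi_S(N,q)$.
\end{itemize}

\medskip\noindent\textbf{\emph{Step 1: replication and anonymity.}}
Given a problem $(N,q)$, form an $r$-replica by adding $r-1$ agents of the same type for each member of $N$ and multiplying the quotas by $r$. In the replica, agent $i$ and her copies receive the same lottery $y_i$. The matrix $y=(y_i)_{i\in N}$ is an assignment for $(N,q)$, and it is sd-efficient there by Lemma \ref{lem:eff}. By (M), $\varphi(N,q)$ weakly dominates $y$. Hence $\varphi(N,q)=y$: replication changes nobody's lottery.

It follows that $\varphi$ is \emph{anonymous}, in the sense that a class-preserving renaming of agents only renames the rows of the assignment. Indeed, if the old and new populations are disjoint, their union with quotas $2q$ is a $2$-replica of both problems. Since classes are infinite, every class-preserving renaming is a composition of two renamings of this kind.

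\medskip\noindent\textbf{\emph{Step 2: extension to real problems.}}
We extend $\varphi$ to all real problems while keeping sd-efficiency, neutrality, anonymity, strong resource monotonicity, and (M).

First let $q$ be positive and rational. Choose $r$ so that $rq$ is integral. Let $\varphi_i(N,q)$ be the lottery of the copies of $i$ in a problem with $r$ copies of each agent and quotas $rq$. By Step 1, this depends neither on $r$ nor on the names of the copies, and it agrees with the original rule for integral $q$. Sd-efficiency carries over by Lemma \ref{lem:eff}. The other four properties carry over by using a common $r$ for the problems being compared.

Now let $q$ be real, and let $Q(q)$ be the set of rational vectors that exceed $q$ in every coordinate. Each sum $\sum_{bR_ia}\varphi_{ib}(N,p)$ is nondecreasing in $p\in Q(q)$. It therefore converges to its infimum over $Q(q)$ as $p\to q$ within $Q(q)$. Let $\bar\varphi(N,q)$ be the limit of $\varphi(N,p)$. This is an assignment for $(N,q)$, and it is sd-efficient by (E3). If $q$ is positive and rational, $\bar\varphi(N,q)$ weakly dominates $\varphi(N,q)$ and so equals it.

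Neutrality and anonymity pass to the limit. So does strong resource monotonicity: approximate $q\leq q'$ by $p\leq p'$ and use that $\succeq_i$ is closed. For (M), let $q'\geq\sum_{i\in S}\bar\varphi_i(N,q)$ and fix $p'\in Q(q')$. For all $p\in Q(q)$ close to $q$ we have $p'\geq\sum_{i\in S}\varphi_i(N,p)$, so $\varphi(S,p')$ weakly dominates $\varphi_S(N,p)$. Let first $p\to q$ and then $p'\to q'$.

From now on we write $\varphi$ for $\bar\varphi$. Combining (M) with (E1) gives:
\begin{itemize}
\item[(C)] If $\pi=\varphi(N,q)$, $S\subseteq N$, and $q'\geq\sum_{i\in S}\pi_i$ with equality at every object desired by a member of $S$, then $\varphi(S,q')=\pi_S$.
\end{itemize}

\medskip\noindent\textbf{\emph{Step 3: rationing one object.}}
Fix an object $a$. Let $S$ be a set of agents who all prefer $a$ to some common object $z$. For $t\in[0,|S|]$ and $i\in S$, define
\[
\rho_i(S,t)=\varphi_{ia}(S,\ te_a+|S|e_z).
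\]
We establish three properties.
\begin{itemize}
\item[(R1)] The shares $\rho_i(S,t)$ sum to $t$, and each is nondecreasing and continuous in $t$.
\item[(R2)] They do not depend on the choice of $z$.
\item[(R3)] If $S'\subseteq S$ and $t'=\sum_{i\in S'}\rho_i(S,t)$, then $\rho_i(S',t')=\rho_i(S,t)$ for all $i\in S'$.
\end{itemize}

Suppose every object that a member of $S$ prefers to $a$ has quota zero. Then each agent either receives $a$ for sure or desires it. Among such problems, strong resource monotonicity therefore implies that every share of $a$ is nondecreasing in the quotas. If the shares $\rho_i(S,t)$ summed to less than $t$, somebody would desire $a$ although it is not exhausted. So they sum to $t$. Nondecreasing functions with sum $t$ are $1$-Lipschitz, which completes (R1).

If all members of $S$ also prefer $a$ to $z'\neq z$, consider the quotas $te_a+|S|e_z+|S|e_{z'}$. The shares of $a$ there are at least those defined with $z$, and at least those defined with $z'$. They sum to at most $t$, so all three vectors coincide. This is (R2). Finally, (R3) follows from (C), because nobody desires $z$.

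\medskip\noindent\textbf{\emph{Step 4: shares depend only on class and rank.}}
For $a\neq z$, let $S_{az}$ contain exactly one agent of each type that prefers $a$ to $z$. The number $L=|S_{az}|$ does not depend on $(a,z)$. We claim that $\rho_i(S_{az},t)=\rho_j(S_{az},t)$ whenever $c(i)=c(j)$ and $P_i(a)=P_j(a)$.

Suppose first that $P_j$ is the image of $P_i$ under a transposition $\sigma$ of two objects other than $a$. Then $P_i$ is also the image of $P_j$, and both agents prefer $a$ to $\sigma(z)$. Applying $\sigma$ and exchanging the names of $i$ and $j$ turns the problem $(\{i,j\},se_a+2e_z)$ into $(\{i,j\},se_a+2e_{\sigma(z)})$. By neutrality and anonymity, the share of $a$ that $i$ receives in the first problem equals the share that $j$ receives in the second. By (R2), $\rho_i(\{i,j\},s)=\rho_j(\{i,j\},s)$ for every $s$. The claim for $i$ and $j$ follows from (R3).

In general, $P_i$ can be turned into $P_j$ by such transpositions, with $a$ above $z$ throughout. First move $z$ to position $P_j(z)$, which lies below the position of $a$. Then rearrange the objects other than $a$ and $z$. Each intermediate preference belongs to an agent of $S_{az}$ in the same class, so the claim follows.

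For $1\leq k\leq m-1$, let $H_{c,k}(t)$ be the common share $\rho_i(S_{az},t)$ of the class-$c$ agents who rank $a$ in position $k$. By neutrality and anonymity it does not depend on $(a,z)$. By (R1), $H_{c,k}$ is continuous and nondecreasing on $[0,L]$, with $H_{c,k}(0)=0$ and $H_{c,k}(L)=1$.

\medskip\noindent\textbf{\emph{Step 5: within a class, better ranks are served first.}}
We claim that, for $1\leq k\leq m-2$,
\begin{equation}\label{eq:order}
H_{c,k+1}(t)>0\quad\Longrightarrow\quad H_{c,k}(t)=1.
\end{equation}
Take $i,j\in S_{az}$ of class $c$ as follows. Agent $i$ ranks $a$ in position $k$, some object $b$ in position $k+1$, and $z$ last. The preference of $j$ is obtained from that of $i$ by exchanging $a$ and $b$. Fix $s\in(0,1)$ and let
\[
\pi=\varphi(\{i,j\},\ se_a+se_b+2e_z).
\]
Neutrality and anonymity give $\pi_{ib}=\pi_{ja}$. If this number were positive, we would have both $a\rhd b$ and $b\rhd a$. So $\pi_{ja}=0$. Since $\pi_{jb}\leq s<1$, agent $j$ holds $z$ and therefore desires $a$. Comparing with the smaller quotas $se_a+2e_z$, strong resource monotonicity gives $\rho_j(\{i,j\},s)\leq\pi_{ja}=0$. Hence
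\[
\rho_j(\{i,j\},s)=0\quad\text{and}\quad\rho_i(\{i,j\},s)=s\qquad\text{for all }s\in(0,1).
\]
By (R1), $\rho_j(\{i,j\},t')>0$ forces $t'\geq1$, and then $\rho_i(\{i,j\},t')=1$. Now (R3) gives \eqref{eq:order}.

Define a schedule with horizon $T=L+1$ by
\[
g_c(t)=\sum_{k=1}^{m-1}H_{c,k}(\min\{t,L\})+\max\{0,t-L\}.
\]
By \eqref{eq:order}, the functions $h_{c,k}$ associated with $g$ satisfy
\begin{equation}\label{eq:hH}
h_{c,k}(t)=H_{c,k}(\min\{t,L\})\qquad\text{for }k\leq m-1.
\end{equation}

\medskip\noindent\textbf{\emph{Step 6: $\varphi=\varphi^g$.}}
Fix a problem. Let $x$ be the assignment selected by $\varphi$, and let $y=d(\tau^*)$ be the one selected by $\varphi^g$. Suppose $x\neq y$, and take $a,i,j$ as in Lemma \ref{lem:swap}. The two agents have different types, since otherwise $x_i=x_j$ and $y_i=y_j$, contrary to \eqref{eq:conflict}. Let $z$ be an object that nobody desires at $x$. At $x$, agent $i$ desires $a$ and agent $j$ holds $a$. So $a\neq z$, and by (E2) both agents prefer $a$ to $z$.

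Let $q'$ be the vector $x_i+x_j$ with its $z$-coordinate raised to $2$, and let $t=x_{ia}+x_{ja}$. By (C), $\varphi(\{i,j\},q')=(x_i,x_j)$. We have $q'\geq te_a+2e_z$, and $i$ desires $a$ at $x$. Strong resource monotonicity and (R1) therefore give
\begin{equation}\label{eq:x}
\rho_i(\{i,j\},t)\leq x_{ia},\qquad\rho_j(\{i,j\},t)\geq x_{ja}.
\end{equation}

By anonymity we may regard $i$ and $j$ as members of $S_{az}$. By \eqref{eq:hH} and (R3), the pair $(h_{ia}(\tau^*_a),h_{ja}(\tau^*_a))$ equals $\rho(\{i,j\},t')$ for some $t'$. Agent $j$ desires $a$ at $y$, so \eqref{eq:cap} and \eqref{eq:conflict} give
\begin{equation}\label{eq:y}
\rho_i(\{i,j\},t')\geq y_{ia}>x_{ia},\qquad\rho_j(\{i,j\},t')=y_{ja}<x_{ja}.
\end{equation}
By (R1), the inequalities for $i$ in \eqref{eq:x} and \eqref{eq:y} require $t'>t$, while those for $j$ require $t'<t$. This contradiction proves $x=y$.
\end{proof}

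\textbf{Remark:} Since the PR rule satisfies sd-rank-fairness and equal-rank envy-freeness, Theorem \ref{thm:pr} derives both from the five axioms. The uniqueness statement of \citet{CHJ} can also be read off Lemma \ref{lem:swap}. Two distinct assignments satisfying their axioms would be sd-efficient, by their Proposition 1, and so would admit $a,i,j$ as in \eqref{eq:conflict}. In the lexicographic order, their axioms would then give the impossible chain
\[
(P_j(a),x_{ja})\leq(P_i(a),x_{ia})<(P_i(a),y_{ia})\leq(P_j(a),y_{ja})<(P_j(a),x_{ja}).
\]

\textbf{Independence of axioms:} Let $m\geq3$. For each axiom of Theorem \ref{thm:pr} we give a rule that satisfies the other four. Let $E$ be the problem with unit quotas in which the lists of agents $1$ and $2$ begin with $a,b$, and the list of agent $3$ begins with $b,a$. In $E$ the PR rule gives $b$ to agent $3$ for sure. The words ``senior'' and ``junior'' refer to the absolute-priority schedule of Example \ref{ex:sched}.

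(1) \emph{Sd-efficiency.} In Section 3, put $T=1$ and $h_{ia}(t)=t$ for all $i$ and $a$, and select $d(\tau^*)$. The proofs that $\tau^*$ is clearing, that $d(\tau^*)$ is an assignment, and that the other four axioms hold are unchanged. Add to $E$ a copy of agent $3$, and raise all quotas other than those of $a$ and $b$ to $4$. Feasibility forces $\tau^*_a,\tau^*_b\leq\frac12$, and clearing then gives $\tau^*_a=\tau^*_b=\frac14$. Every agent holds both $a$ and $b$, so $a\rhd b\rhd a$.

(2) \emph{Equal treatment of equals.} Use fixed classes of seniors and juniors. The other four axioms hold by Proposition \ref{prop:ax}. With unit quotas, a lone senior receives her first choice for sure, while a junior with the same preference does not.

(3) \emph{Neutrality.} Call an agent senior if her first choice is $a$, and junior otherwise. Her status is unaffected by departures and by changes in quotas, so the proof of Proposition \ref{prop:ax} gives the other four axioms. In $E$, agent $3$ gets no share of $b$. By Theorem \ref{thm:pr}, the rule is not neutral.

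(4) \emph{Consistency.} Call an agent senior if another agent in the problem has the same preference, and junior otherwise. Her status depends neither on the quotas nor on the names of objects, so the other four axioms hold. In $E$, with $P_1=P_2$, agent $3$ gets no share of $b$. By Theorem \ref{thm:pr}, the rule is not consistent.

(5) \emph{Strong resource monotonicity.} The PS rule is sd-efficient and neutral and treats equals equally \citep{BM}. It is also consistent and resource monotonic, as we now check. For $\tau\in[0,1]^A$, replace the demand of Section 3 by
\[
d_{ia}(\tau)=\max\Big\{0,\ \tau_a-\max_{bP_ia}\tau_b\Big\},
\]
where an empty maximum is zero. As before, there is a greatest feasible vector $\tau^*$. Moreover $\sum_{bR_ia}d_{ib}(\tau)=\max_{bR_ia}\tau_b$ is nondecreasing in $\tau$. The PS assignment $\pi$ is $d(\tau)$ for the vector $\tau$ of exhaustion times, where objects that never run out have time $1$. So $d(\tau^*)$ is an assignment that weakly dominates $\pi$, and hence equals it. If $q'\geq\sum_{i\in S}\pi_i$, then $\tau^*$ is feasible for $(S,P_S,q')$. The PS assignment of that problem therefore weakly dominates $\pi_S$, which gives both properties. In $E$, the PS rule gives agent $3$ only $\frac23$ of $b$. By Theorem \ref{thm:pr}, it is not strongly resource monotonic.

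\section{Final remarks}

The proof shows where ranks come from. Consistency and strong resource monotonicity make the rule settle each conflict over an object in the way it rations that object alone. Equal treatment and neutrality leave an agent's rank for the object as the only information that this rationing can use. Sd-efficiency then forces better ranks to be served first. Table \ref{tab} compares the PR rule with the PS rule and with the five axioms' counterexamples.

\begin{table}[H]
\caption{Rules and axioms for $m\geq3$. Columns (1)--(4) are the rules of Section 5.}\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
\hline
Axioms & PR & (1) & (2) & (3) & (4) & PS\\
\hline
Sd-efficiency & $\surd$ & $\times$ & $\surd$ & $\surd$ & $\surd$ & $\surd$\\
Equal treatment of equals & $\surd$ & $\surd$ & $\times$ & $\surd$ & $\surd$ & $\surd$\\
Neutrality & $\surd$ & $\surd$ & $\surd$ & $\times$ & $\surd$ & $\surd$\\
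Consistency & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\times$ & $\surd$\\
Resource monotonicity & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\surd$\\
Strong resource monotonicity & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\times$\\
\hline
\end{tabular}
\end{center}
\end{table}

The characterization of \citet{CHJ} applies to each problem separately, whereas ours uses variation in the population and the quotas. They also suggest studying the rule under coarse priorities. Theorem \ref{thm:gen} does so for priority classes that are common to all objects. Object-specific priorities, which conflict with neutrality, remain outside its scope.

\end{document}
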